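# A Dual (2+ε)-Approximation for a Stock of Variable-Sized Bins With Color Constraints, Optimal Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the packing of colored items into a given stock of bins, where bin $j$ has size $w_j$ and accepts at most $p_j$ colors. The number of colors, the bin sizes and the bounds $p_j$ are all part of the input. For every fixed $\varepsilon>0$, we give a deterministic polynomial time algorithm that either proves that no packing exists, or packs all items within the color bounds and with load at most $(2+\varepsilon)w_j$ in each bin $j$. This gives a $(2+\varepsilon)$-approximation for non-preemptive class-constrained scheduling on uniformly related machines. We also show that no factor below 2 is possible unless FPT = W[1], even when all the bounds $p_j$ equal any one fixed number.

## 1 Introduction

We consider the Stock Packing Problem with Color Constraints (SPCC). An instance has a list $L$ of $n$ items and a stock of $m$ bins. Item $e$ has a rational size $s_e>0$ and a color. Bin $j$ has a rational size $w_j>0$ and a color bound $p_j\in\{1,\dots,n\}$. We write $L_c$ for the items of color $c$, and $s(B)$ for the total size of a set $B$.

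A *$\rho$-packing* assigns every item to a bin so that bin $j$ receives at most $p_j$ colors and total size at most $\rho w_j$. A *dual $\rho$-approximation* is a polynomial time algorithm that returns a $\rho$-packing or correctly reports that there is no 1-packing. If bins are read as machines of speed $w_j$ with $p_j$ class slots, then minimizing $\rho$ is class-constrained makespan scheduling on uniformly related machines.

Dawande, Kalagnanam and Sethuraman [4] introduced variable-sized bin packing with color constraints, with an unlimited supply of bins. Xavier and Miyazawa [14] gave an asymptotic approximation scheme for it when the number of colors is constant. Epstein, Imreh and Levin [5] showed that there is no such scheme for arbitrarily many colors, unless P = NP.

Dual approximation schemes are known in several cases:

- bins of arbitrary sizes without colors (Hochbaum and Shmoys [6]);
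- identical bins and a constant number of colors (Shachnai and Tamir [13]; see also [15]);
- bins of equal size and one item per color (Chen, Jansen, Luo and Zhang [2]);
- identical bins with a common color bound and any number of colors (Jansen, Lassota and Maack [8]).

For one item per color, Saha and Srinivasan [12] obtain the factor 2 even on unrelated machines. To our knowledge, no constant factor was known when both the bin sizes and the colors are unrestricted.

We determine the best factor for this general case. The SPCC problem has a dual $(2+\varepsilon)$-approximation for every fixed $\varepsilon>0$ (Theorem 3.9). Unless FPT = W[1], it has no dual $\rho$-approximation for any fixed $\rho<2$, even if all $p_j$ equal a fixed $p$ (Theorem 4.1).

We use the standard sparsity of vertices of linear programs, as in [10], and we count sequences of logarithmic length as Chekuri and Khanna do [1]. Lemma 3.7 trims a dynamic program, a technique that goes back to Ibarra and Kim [7]. In one dimension, Kellerer et al. [9] showed how to trim without accumulating error. We need this in $O(\log(n+m))$ dimensions, and we prove it with a potential in the spirit of pessimistic estimators [11].

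## 2 The Algorithm of Xavier and Miyazawa

The algorithm of [14] rounds the big items of each color separately, enumerates their packings, and adds the small items with a linear program. Whatever is left goes into new bins. It does not apply to SPCC for three reasons: its exponent depends on the number of colors, a stock has no new bins, and bins much smaller than the largest one cannot be ignored.

We keep the idea of treating each color separately. Each color chooses the sizes of the pieces into which it is cut, and each bin chooses the sizes of its $p_j$ slots. For every size, there must be at least as many slots as pieces of that size or more.

Each choice affects logarithmically many size classes, so a dynamic program with exact counts takes quasi-polynomial time. Approximate counts suffice only if there are spare slots. We use a linear program to fix a reference solution, and show that doubled bins have spare slots in proportion to the *deviation* from the reference. We then show that deviations can be tracked with a constant number of bits per size class, on average.

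## 3 A Dual (2+ε)-Approximation for the SPCC Problem

Fix a sufficiently small $\varepsilon$ with $1/\varepsilon$ integral, and let $N=n+m$. Constants hidden in $O(\cdot)$ may depend on $\varepsilon$, except in $O(\varepsilon)$, where they are absolute. We write $x^+=\max\{x,0\}$ and $[\,\cdot\,]$ for the indicator of a condition. Inequalities between functions are pointwise.

### 3.1 Profiles and Options

For an integer $t$, called a *level*, let $\sigma_t=(1+\varepsilon)^{-t}$. For $x>0$, let $\ell(x)$ be the last level with $\sigma_t\ge x$.

A finite multiset of numbers $\sigma_t$ is described by its *profile* $X$, where $X(t)$ is the number of entries that are at least $\sigma_t$. We have $X\le Y$ exactly when the entries of $X$ can be matched to distinct entries of $Y$ that are at least as large. The sum of the entries is
$$\operatorname{vol}X=\sum_t X(t)(\sigma_t-\sigma_{t+1}).$$
We use this formula for other functions too. The *head* and *tail* of $X$ are $\operatorname{hd}X=\min\{X,1\}$ and $\operatorname{tl}X=X-\operatorname{hd}X$.

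Let $\nu$ and $\kappa$ be the least integers with $(1+\varepsilon)^\nu\ge2$ and $(1+\varepsilon)^{\kappa-\nu}\ge3/\varepsilon$. Define $\overline X(t)=X(t+\nu)$. This multiplies each entry by a factor between $2$ and $2+2\varepsilon$.

**Windows.** Bins and colors are called *agents*. For a bin $j$, let $h_j$ be the first level with $\sigma_t\le3w_j$, and let $z_j$ be the first with $\sigma_t\le\varepsilon w_j/p_j$. Its *window* is $[h_j,z_j]$. A *bin profile* for $j$ is a profile of volume at most $3w_j$ that equals $p_j$ from $z_j$ on. It vanishes before $h_j$.

Level $t$ is *near* for $j$ if $h_j\le t<h_j+\kappa$, and *far* if $t\ge h_j+\kappa$. Bin profiles are $O(1)$ at near levels. The indicator of the far levels has volume at most $\varepsilon w_j$.

The window of a color $c$ is $[\ell(s(L_c))-\nu,\ \ell(\varepsilon s(L_c)/n^2)]$. A profile *holds* $c$ if $L_c$ can be divided among its entries so that an entry $\sigma$ receives size at most $(1+\varepsilon)\sigma$.

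Let $D=O(\log N)$ be a power of two that is at least $\kappa$, $\log_2N$, and the number of levels in any window. We work in an interval of levels that contains all windows and one earlier level, and whose length is a multiple of $D$. This length can be taken polynomial in the input size.

**Options.** A constant $\eta\le\varepsilon$ and a positive integer $\Theta=O(D)$ are fixed in Lemma 3.6. The estimates before that lemma do not depend on them, except for the number of options. Let
$$\mathcal V=\{0,1,\dots,\Theta\}\cup\{\lfloor(1+\eta)^i\rfloor:i\ge0\}.$$
To *round* a profile is to raise each value to the least element of $\mathcal V$ that is at least as large. For a bin, we also cap the values at $p_j$. Rounding multiplies values by at most $1+\eta$.

An *option* of bin $j$ is a bin profile with values in $\mathcal V\cup\{p_j\}$ and volume at most $(2+c_0\varepsilon)w_j$. Here $c_0$ is an absolute constant, large enough for the constructions of Section 3.3, and we assume $c_0\varepsilon\le1$. An option is *narrow* if its volume is at most $(1+6\varepsilon)w_j$.

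For a color $c$, consider the profiles with entries in its window and values in $\mathcal V\cap[0,2n]$. Given items and bins of arbitrary sizes, the polynomial time algorithm of [6] either shows that the items do not fit, or packs them into the bins enlarged by $1+\varepsilon$. Run it on $L_c$, with a bin of size $(1+\varepsilon)\sigma$ for each entry $\sigma$. The *options* of $c$ are the profiles for which it returns a packing. They include all the considered profiles that hold $c$.

Given profiles $G_j$ for the bins and $Y_c$ for the colors, their *surplus* is
$$Z=\sum_jG_j-\sum_cY_c.$$

**Lemma 3.1** *All options can be listed in polynomial time. Given one option per agent with $Z\ge0$, we can construct a $(2+O(\varepsilon))$-packing.*

*Proof.* An option is a monotone sequence of at most $D$ terms from a set of $O(D)$ values. So each agent has $2^{O(D)}=N^{O(1)}$ options.

If $Z\ge0$, match the entries of the colors to entries of the bins that are at least as large. Bin $j$ receives at most $p_j$ sets, each of one color, of total size at most $(1+\varepsilon)^2\operatorname{vol}G_j$. □

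**Lemma 3.2** *Suppose each of finitely many objects $i$ has a position $\pi_i$ and nonnegative functions $v_i^1,\dots,v_i^q$, where $q=O(1)$. Suppose these vanish before $\pi_i-O(D)$ and are constant after $\pi_i+O(D)$. For each $\theta\in[0,1]$ there is a set $X$ of objects with*
$$\sum_{i\in X}v_i^k\le\theta\sum_iv_i^k\qquad\text{for all }k.$$
*Call the family $v^k$ local if its functions are $O(1)$ and vanish after $\pi_i+O(D)$. For each local family, $X$ also satisfies $\sum_{i\in X}v_i^k\ge\theta\sum_iv_i^k-O(D)$.*

*Proof.* Take a vertex $y$ of the polytope given by $0\le y_i\le1$ and $\sum_iy_iv_i^k=\theta\sum_iv_i^k$ for all $k$. The columns of its fractional coordinates are linearly independent. The columns of the objects within distance $O(D)$ of any one level span a space of dimension $O(D)$. Hence only $O(D)$ of these objects are fractional. Take $X=\{i:y_i=1\}$. □

We call this *selecting a $\theta$-fraction* with respect to the given functions.

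### 3.2 The Reference Solution

Assume that a 1-packing exists. A *piece* is the set of items of one color in one bin. For each color, move into its largest piece every piece smaller than $\varepsilon/n$ times that piece. Then raise each piece size to a number $\sigma_t$.

Let $P_c$ be the resulting profile of color $c$, and $F_j^0$ that of the pieces in bin $j$. Obtain $F_j$ from $F_j^0$ by setting the values from $z_j$ on to $p_j$. Then $\operatorname{vol}F_j\le(1+4\varepsilon)w_j$. Define
$$S=\sum_j(F_j-F_j^0)=\sum_jF_j-\sum_cP_c\ge0,\qquad f=\sum_c\operatorname{tl}P_c.$$

The function $f$ is nondecreasing. Let $t_0$ be the last level of our interval with $f(t_0)\le KD$, where the constant $K$ is fixed in Lemma 3.4. Let $t_1=t_0+\kappa$. Bin $j$ is *early* if $h_j\le t_0$, and *late* otherwise. The algorithm guesses $t_0$, together with the values of $f$ and of $\sum_{j\text{ early}}\overline F_j$ on $(t_0,t_1]$. There are polynomially many guesses.

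The linear program chooses a convex combination of options for each color, and a convex combination $A_j$ of narrow options for each bin. Let $H$ and $T$ be the corresponding combinations of heads and of tails, summed over the colors. For $t>t_0$ put
$$A^*(t)=\sum_{j\text{ late}}\overline A_j(t)+\begin{cases}\sum_{j\text{ early}}\overline F_j(t)&\text{if }t\le t_1,\\[2pt] \sum_{j\text{ early}}\overline A_j(t)&\text{if }t>t_1.\end{cases}$$
The constraints are
$$\begin{aligned}T(t_0)&\le2KD,\\ H(t)&\le\textstyle\sum_jA_j(t)&&\forall\,t\le t_0,\\ H(t)+\tfrac32T(t)&\le A^*(t)+2f(\min\{t,t_1\})&&\forall\,t>t_0.\end{aligned}\qquad\text{(LP)}$$

Take a vertex of (LP). An agent is *regular* if it uses a single option. Let $Q_c$ be any option used by color $c$. Define
$$b_c=\operatorname{hd}Q_c,\qquad a=\sum_{c\text{ regular}}\operatorname{tl}Q_c.$$

**Lemma 3.3** *For the correct guess, (LP) is feasible. Only $O(D)$ irregular agents have their window within distance $O(D)$ of any given level. Moreover, $a(t_0)\le2KD$ and*
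$$\sum_cb_c\le\sum_jA_j+O(D)\qquad\text{for }t\le t_0,\tag{1}$$
$$\sum_cb_c+\tfrac32a\le A^*+2f+O(D)\qquad\text{for }t>t_0.\tag{2}$$

*Proof.* Give bin $j$ the rounding of $F_j$, which is narrow. For color $c$, construct a profile $P'_c$ as follows.

If the largest entry of $P_c$ has level greater than $t_0+\nu$, let $P'_c=\lceil\overline P_c/2\rceil$. This doubles the entries of odd rank, and each of them absorbs the next entry.

Otherwise, keep the entries of level at most $t_1$. The first later entry, if there is one, is at most $\varepsilon$ times the largest entry, which absorbs it. Treat the remaining entries as in the first case.

In both cases $P'_c$ holds $c$ and agrees with $P_c$ up to level $t_0$. Also $\operatorname{hd}P'_c\le\operatorname{hd}\overline P_c$, and
$$\operatorname{tl}P'_c(t)\le\tfrac12\operatorname{tl}\overline P_c(t)+\operatorname{tl}P_c(\min\{t,t_1\}).$$
Rounding $P'_c$ preserves its head and multiplies its tail by at most $1+2\eta\le4/3$. The constraints now follow from $f(t_0)\le KD$ and $\sum_cP_c\le\sum_jF_j$.

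For each irregular agent, take the difference of the columns of two options that it uses. At a vertex, these differences are linearly independent. The dimension count of Lemma 3.2 then bounds the number of irregular agents.

All options of a color have the same head outside its window. Hence $\sum_cb_c\le H+O(D)$. Together with $a\le T$, this gives the stated inequalities. □

### 3.3 A Solution with Spare Slots

For color profiles $Y_c$, let $V_{\rm col}=\sum_c|Y_c-b_c|$. The constructions of this subsection serve only the analysis.

**Lemma 3.4** *For suitable constants $K,\Gamma,\gamma_0>0$, there are bin profiles $G_j$ of volume at most $(2+O(\varepsilon))w_j$ and color profiles $Y_c$ with*
$$Z\ge\max\{0,\ \gamma_0V_{\rm col}-\Gamma D\}.$$
*Each $Y_c$ either equals $Q_c$, or holds $c$ and has at most $n$ entries, all in its window.*

*Proof.* The hidden constants in this proof do not depend on $K$. Let $\beta=\varepsilon/4$ and
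$$g=\sum_c(\operatorname{hd}P_c-b_c)^+,\qquad r=\sum_c(b_c-\operatorname{hd}P_c)^+,\qquad o=\sum_j(A_j-F_j)^+.$$
Then
$$\sum_jF_j=S+f+\sum_cb_c+g-r.\tag{3}$$

Sort the entries of each $P_c$ by nonincreasing size, and form *couples* from ranks $(1,2),(3,4),\dots$. The *host* of a couple is the bin containing its first piece. To *merge* a couple with levels $\ell\le\ell'$ is to replace it by one entry of level $\ell-\nu$. This adds the *rise* $[\ell-\nu\le t<\ell]$ to the profile and subtracts the *saving* $[t\ge\ell']$. The savings of all couples sum to $\sum_c\lfloor P_c/2\rfloor\ge f/2$.

A couple with host $j$ is *tiny* if $\ell\ge z_j+\nu$. Let $m_j$ be the total saving of the couples with host $j$ that are not tiny. This function changes only within distance $O(D)$ of $h_j$.

*Step 1: the bins.* We make two selections.

- Among the regular early bins, select a $\frac12$-fraction $\mathcal U$ with respect to $m_j$, $\overline F_j-F_j$, and the local functions $(A_j-F_j)^+\cdot[t\text{ near}]$.
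- Among the regular late bins, select a $\beta$-fraction $\mathcal S$ with respect to $m_j$, $(F_j-\overline A_j)^+$, and the local functions $(\overline A_j-F_j)^+\cdot[t\text{ near}]$.

Let $\mathcal K$ be the set of all other bins. Define
$$G_j^0=\begin{cases}\max\{F_j,A_j\}&j\in\mathcal U,\\ \overline A_j&j\in\mathcal S,\\ \overline F_j&j\in\mathcal K,\end{cases}\qquad G_j=\min\{p_j,\ G_j^0+\lceil\varepsilon\overline A_j\rceil\cdot[t\text{ far}]\}.$$
These are bin profiles of the required volume. At far levels,
$$G_j\ge G_j^0+\varepsilon(\overline A_j-G_j^0)^+.\tag{4}$$
Put $u=\sum_j(G_j-F_j)$ and $k=\sum_{j\in\mathcal K}(\overline F_j-F_j)$. We claim that
$$u\ge k\quad\text{and}\quad u\ge\varepsilon o-O(D)\qquad\text{for }t\le t_0,\tag{5}$$
$$u\ge\tfrac34k+\beta\Big(A^*-\sum_jF_j\Big)-O(D)\qquad\text{for }t>t_0.\tag{6}$$

For $t\le t_0$, only early bins contribute, and they have $G_j^0\ge F_j$. This gives $u\ge k$. By (4), we gain an $\varepsilon$-fraction of each far term of $o$. The bins of $\mathcal U$ gain half of the near terms, up to $O(D)$, since the near terms of irregular bins total $O(D)$. This proves (5).

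Now let $t>t_0$. The contribution of the early bins to $u$ is at least their contribution to $k$. It is also at least $\varepsilon$ times their contribution to $A^*-\sum_jF_j$. For $t\le t_1$ this follows from the selection with respect to $\overline F_j-F_j$. For $t>t_1$ it follows from (4), since $t$ is far for every early bin. Combine the two bounds with weights $3/4$ and $1/4$.

For a late bin in $\mathcal K$, we have $G_j-F_j\ge\overline F_j-F_j$. At far levels, (4) also gives
$$G_j-F_j\ge(1-\beta)(\overline F_j-F_j)+\beta(\overline A_j-F_j)^+.$$
For a bin in $\mathcal S$, we have $G_j-F_j\ge(\overline A_j-F_j)^+-(F_j-\overline A_j)^+$. Thus every late bin gains $\beta(\overline A_j-F_j)^+$ at its far levels. The selection of $\mathcal S$ supplies the corresponding total at near levels, up to $O(D)$. It also bounds the total loss by $\beta\sum_{j\text{ late}}(F_j-\overline A_j)^+$. Summing over all bins proves (6).

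*Step 2: merging couples.* A couple is *available* if it is tiny or its host is in $\mathcal K$. By the selections with respect to $m_j$, the available couples have total saving at least $f/4$.

The rises of the couples with host $j$ sum to at most
$$\overline{F_j^0}-F_j^0\le(\overline F_j-F_j)+(F_j-F_j^0).$$
A tiny couple rises only at levels $t\ge z_j$, where $\overline F_j=F_j$. So the available couples have total rise at most $k+S$.

Select a $\frac12$-fraction of the available couples with respect to their savings and their rises, which are local. Merge the available couples that were *not* selected. Their total saving $M$ and total rise $B$ satisfy
$$M\ge f/8,\qquad B\le k+S,\qquad B\le\tfrac12(k+S)+O(D).\tag{7}$$

*Step 3: switching colors.* A color is *eligible* if it is regular, $b_c\le\operatorname{hd}P_c$, and $\operatorname{tl}Q_c(t_0)=0$. Select a $\frac54\beta$-fraction of the eligible colors with respect to $\operatorname{tl}Q_c$ and the local functions $\operatorname{hd}P_c-b_c$. Let $a'$ and $g'$ be the respective sums over the selected colors. Set $Y_c=Q_c$ for these colors. For every other color, let $Y_c$ be its profile after Step 2.

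We have $a'\le\frac54\beta a$, and $a'=0$ up to level $t_0$. Any two heads are comparable, so only colors with $b_c\le\operatorname{hd}P_c$ contribute to $g$. Irregular colors contribute $O(D)$. At most $2KD$ regular colors have $\operatorname{tl}Q_c(t_0)>0$, and they contribute nothing after $t_0$. Therefore
$$g'\ge\tfrac54\beta g-O(D)-2KD\cdot[t\le t_0].$$
After Step 2, the profile of each color $c$ is still at least $\operatorname{hd}P_c$. It follows that
$$Z\ge S+u-B+M+g'-a',\qquad V_{\rm col}\le g+r+f+B+a'.\tag{8}$$

*Step 4: the surplus.* Let $t>t_0$. By (2) and (3),
$$A^*-\sum_jF_j\ge\tfrac32a+r-g-3f-S-O(D).$$
Combining this with (6)–(8), we obtain, for a constant $C_1$,
$$\begin{aligned}Z&\ge(\tfrac12-\beta)S+\tfrac14k+(\tfrac18-3\beta)f+\tfrac\beta4g+\tfrac\beta4a+\beta r-C_1D\\&\ge\tfrac\beta4(S+k+f+g+a+r)-C_1D.\end{aligned}$$
The expression in the last parentheses is at least $V_{\rm col}$. It is also at least $f>KD$. Choosing $K\ge\max\{1,4C_1/\beta\}$ gives both required bounds.

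Let $t\le t_0$. Here $a'=0$ and $B\le u+S$, so (8) gives $Z\ge0$. It also gives
$$Z\ge\tfrac12(S+u)+\tfrac54\beta g-O(KD).$$
By (1) and (3), $r\le g+S+f+o+O(D)$. Since $f\le KD$, (5) and (8) give $V_{\rm col}=O(S+u+g+KD)$. The lemma follows. □

The bins need a reference as well. Let $\lambda_j$ be the first level $t\ge h_j$ with $\sigma_t\le6w_j/p_j$, and let $b_j=p_j\cdot[t\ge\lambda_j]$. Note that $z_j-\lambda_j=O(1)$.

**Lemma 3.5** *There are constants $\gamma_1>0$ and $R$ such that each $G_j$ of Lemma 3.4 has an option $G'_j\ge G_j$ with the following property. At every far level $t$, the function $d_j=|G'_j-b_j|$ satisfies*
$$G'_j(t)-G_j(t)\ge\gamma_1d_j(t),\qquad d_j(t+1)\le R\,d_j(t).$$

*Proof.* We omit the index $j$. Let $R_0=4/\varepsilon$. At far levels define
$$X(t)=\max_{i\ge0}\lceil G(t+i)/R_0^i\rceil.$$
This function is nondecreasing, lies between $G$ and $p$, and satisfies $X(t+1)\le R_0X(t)$. Let $G'$ be the rounding of the profile that equals $\lceil(1+\varepsilon)X\rceil$ at far levels and $G$ elsewhere.

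We have $X(t)\le G(t)+1+\sum_{i\ge1}G(t+i)/R_0^i$. A shift by $i$ levels multiplies the volume by $(1+\varepsilon)^i$. Thus $\operatorname{vol}G'\le\operatorname{vol}G+O(\varepsilon)w$, and $G'$ is an option. At far levels $X\le G'\le3X$. At far levels $t\ge\lambda-1$ we also have $X(t)\ge cp$ for a constant $c>0$, because $G(z)=p$.

Let $t$ be far. If $t<\lambda$, the volume bound gives $G'(t)\le p/2$. The cap is then inactive, so $G'-G\ge\varepsilon X\ge\varepsilon d/3$. If $t\ge\lambda$, then either $G'=p$ and $d=0$, or $G'-G\ge\varepsilon X\ge\varepsilon c\,d$. This proves the first inequality.

For the second, if $t+1<\lambda$ then $d(t+1)\le3R_0d(t)$. If $t+1=\lambda$ then $d(t+1)\le p\le d(t)/c$. From $\lambda$ on, $d$ is nonincreasing. □

Let $V_{\rm bin}(t)$ be the sum of $d_j(t)$ over the bins for which $t$ is far.

**Lemma 3.6** *We can fix $\Theta$ and $\eta$ so that the options $G'_j$, together with suitable options for the colors, satisfy*
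$$Z\ge6\eta\big(V_{\rm bin}+V_{\rm col}\cdot[V_{\rm col}\ge\Theta]\big).\tag{9}$$

*Proof.* Let $\Theta=\lceil2\Gamma D/\gamma_0\rceil$, and take a positive rational $\eta\le\min\{\varepsilon,\gamma_0/48,\gamma_1/6\}$. Round the profiles $Y_c$ of Lemma 3.4, which makes them options.

At a level with $V_{\rm col}<\Theta$, all their values are at most $\Theta$, so nothing changes. At any other level, we had $Z\ge\gamma_0V_{\rm col}/2$. There rounding changes $Z$ and $V_{\rm col}$ by at most $2\eta V_{\rm col}$, so afterwards $Z\ge\gamma_0V_{\rm col}/8$.

Finally, replacing each $G_j$ by $G'_j$ adds at least $\gamma_1V_{\rm bin}$ to $Z$. □

We call this choice of options the *robust solution*.

### 3.4 Trimming Without Accumulating Error

Consider a layered directed graph with one source. The arcs between two consecutive layers form a *step*, and the steps are divided into consecutive *phases*.

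There is a set of *accounts*. Account $d$ has a weight $\omega_d\in(0,1]$ and is *open* during a fixed interval of steps inside one phase. Each arc carries a rational number $x_d$ for every open account. Each arc in the last step of $d$ also carries a threshold $\theta_d$.

A path from the source to the last layer is *$\xi$-valid* if $\sum x_d\ge\theta_d-\xi$ for every $d$. It is *light* if $\sum|x_d|\le1$ for every $d$. The sums are taken along the path.

**Lemma 3.7** *Let $0<\eta\le1/2$. Suppose that the accounts of each phase have total weight at most $\Delta$, and that $\sum_{d\text{ open}}\log_2(2/\omega_d)\le\Delta$ at every step. If there is a light $0$-valid path, then a $2\eta$-valid path can be found deterministically, in time $(1/\eta)^{O(\Delta)}$ times a polynomial in the input size.*

*Proof.* Let $\alpha_k=\eta(1-2^{-k})$. For $k\ge1$ define
$$\delta_k=\frac{\eta^2}{4\cdot8^k},\qquad M_k=\frac{3\cdot8^k}{\eta^2},\qquad\varphi_k(z)=2^k+M_k\big((|z|-\alpha_{k-1})^+\big)^2.$$

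An account is *pending* at a layer if it is open in both adjacent steps. A *label* gives each pending account an integer $k_d\ge1$ and a multiple $g_d\in[-2,2]$ of $\delta_{k_d}$, subject to $\sum_d\omega_d2^{k_d}\le6\Delta$. Since $k\le\log_2(1/\omega)+\omega2^k$, every label has $\sum_dk_d\le7\Delta$. So each layer has $(1/\eta)^{O(\Delta)}$ labels.

For each node and label, the algorithm stores at most one path. The candidates are the one-arc extensions to that node of all paths stored in the previous layer. Write $y_d$ for the totals of a candidate. It is admitted if both of the following hold:

- $y_d\ge\theta_d-2\eta$ for each account that has just closed;
- $|y_d-g_d|\le\alpha_{k_d}$ for each pending account.

The algorithm stores an admitted candidate that minimizes $\sum_d\omega_d\varphi_{k_d}(y_d-g_d)$, the sum being over the pending accounts. Any path stored in the last layer is $2\eta$-valid.

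Fix a light $0$-valid path, with arc values $x^*_d$ and running totals $y^*_d$. We show by induction that each of its nodes has a label with a stored path such that $|y^*_d-g_d|\le\alpha_{k_d}$ for all pending $d$, and
$$\Phi:=\sum_{d\text{ pending}}\omega_d\big(\varphi_{k_d}(y_d-g_d)+\varphi_{k_d}(y_d^*-g_d)\big)\le\sum_d\omega_d\Big(4+2\sum|x_d^*|\Big).$$
The right side ranges over the accounts opened so far in the current phase, and over the arcs traversed so far. It is at most $6\Delta$.

Extend the stored path by the next arc of the fixed path. Give each new account $k_d=1$ and $g_d=0$, which adds $4\omega_d$ to $\Phi$.

Next, add to each $g_d$ an unbiased random rounding of $x_d^*$ to an adjacent multiple of $\delta_{k_d}$. The rounding error is at most $\delta_{k_d}$ in absolute value, and its variance is at most $\delta_{k_d}|x_d^*|$. The derivative of $\varphi_k$ is $2M_k$-Lipschitz, and $M_k\delta_k\le1$. Hence $\Phi$ grows by at most $2\sum_d\omega_d|x_d^*|$ in expectation. Fix an outcome that meets this bound.

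Suppose that one of the two deviations of an account with $k_d=k$ now exceeds $\alpha_k$. Raise $k_d$ to $k+1$. Both deviations are at most $\alpha_k+\delta_k\le\alpha_{k+1}$, and $g_d$ is a multiple of $\delta_{k+1}$. Before the change, the two terms of this account summed to at least $2\cdot2^k+M_k(\alpha_k-\alpha_{k-1})^2=5\cdot2^k$. Afterwards they sum to at most
$$4\cdot2^k+2M_{k+1}\delta_k^2\le5\cdot2^k.$$
So $\Phi$ does not increase.

Every closing account passes its test, because $|y_d-y_d^*|\le2\eta$. Removing it only decreases $\Phi$. What remains is a label, since $\sum_d\omega_d2^{k_d}\le\Phi\le6\Delta$ and $|g_d|\le1+\eta$. The extended path is admitted for this label, so the path actually stored has no larger $\Phi$.

At the end of a phase no account is pending, and $\Phi=0$. This completes the induction. □

### 3.5 Finding the Packing

**Lemma 3.8** *Given the functions $b_c$ from the correct guess, we can find in polynomial time one option per agent with $Z\ge0$.*

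*Proof.* The *home* of bin $j$ is $h_j$. The home of color $c$ is the level at which $b_c$ jumps, and this is its only near level.

*Accounts.* Divide the levels into *blocks* of length $D$, and bisect each block recursively. A *pair* is an ordered pair $(I,J)$ of sibling intervals or of adjacent blocks. Two distinct levels $h,t$ in the same block or in adjacent blocks determine a unique pair with $h\in I$ and $t\in J$.

For each pair $(I,J)$ and each $t\in J$, create three accounts. They collect the following amounts from the agents with home in $I$ for which $t$ is not near:
$$-(Y_c(t)-b_c(t))^+,\qquad(b_c(t)-Y_c(t))^+,\qquad G_j(t)-b_j(t).$$
Here $Y_c$ and $G_j$ denote the chosen options. Counting bins positively and colors negatively, $Z(t)$ is the sum of four parts:

1. the final values of the options of the agents whose home block is at least two before the block of $t$;
2. the values at $t$ of the options of the agents for which $t$ is near;
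3. the known reference values at $t$ of the other agents with home in the block of $t$ or an adjacent block;
4. the totals of the accounts of $t$.

*Plans.* A *plan* for a pair declares each of its accounts exact or approximate. An exact account gets an integer *promise*. An approximate account gets a *unit* $U$, which is a power of two, and a promise that is a multiple of $\eta U$ in $[-2U,U]$.

The robust solution determines plans as follows. The *mass* of an account is the sum of the absolute values of its amounts. A color account is exact if its mass is at most $\Theta$, and a bin account is exact if its mass is zero. The promise of an exact account is its total. For any other account, $U$ is the least power of two that is at least the mass, and the promise is the total rounded down to a multiple of $\eta U$.

*The graph.* We sweep the levels $\tau$ in increasing order. At each level, there is one step for each agent with that home, and it chooses the agent's option. A node of the graph records:

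- the plans of all pairs with $\tau\in I\cup J$, each chosen when the sweep enters $I\cup J$;
- the running totals of the exact accounts with $\tau\in I$;
- the running sums of part 2 for the levels $\tau,\dots,\tau+\kappa-1$;
- three sums of final values, for the current block, the previous block, and all earlier blocks.

An account is open while $\tau\in I$. An exact account must close with total equal to its promise. On leaving level $\tau$, we evaluate the four parts of $Z(\tau)$, counting each exact account at its promise and each approximate account at its promise minus $2\eta U$. The transition is allowed only if the result is nonnegative.

The robust solution passes these tests. Its surplus is underestimated by at most $3\eta\sum U$, summed over the approximate accounts of $\tau$. Each unit is less than twice its mass, and an approximate color account can occur only if $V_{\rm col}(\tau)>\Theta$. So (9) covers the error.

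*The size of the graph.* Fix a pair with $|J|=l$ and one of the three kinds of account. Consider three integer sequences along $J$: the values $\log_2U$, the exact promises, and the running totals of the exact accounts. Put zeros where these are undefined. In the robust solution, each sequence has first term and total variation $O(D)$, for the following reasons.

- All masses are at most $2N^2$, so $\log_2U=O(D)$.
- For each color kind, the amounts of all colors have the same sign and are monotone on $J$ in the same direction. So the masses are monotone, and the exact accounts form a prefix or a suffix of $J$. On that part, all running totals are monotone and at most $\Theta$ in absolute value.
- For bins, all amounts vanish if $J$ precedes $I$. Otherwise, after the first $\kappa$ levels of $J$, the mass grows by a factor of at most $R$ per level, by Lemma 3.5. So the increases of $\log_2U$ total $O(D)$, and hence so do its decreases.

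We keep only the nodes that obey these bounds. The number of such sequences is at most $2^l\binom{O(D)+l}{l}$. The rest of a plan has $O(1)$ possibilities per account. A node involves at most four pairs of each length $l=1,2,4,\dots,D$, and
$$\sum_l l\log_2(2D/l)=O(D).\tag{10}$$
Thus each layer has $2^{O(D)}N^{O(1)}=N^{O(1)}$ nodes.

*Applying Lemma 3.7.* The phases are the blocks, and the accounts of $(I,J)$ have weight $|I|/D$. The total weight in a block is at most $9D$. With (10), this shows that we may take $\Delta=O(D)$.

For an approximate account, $x_d$ is the amount divided by $U$, and $\theta_d$ is the promise divided by $U$. For an exact account both are zero. The robust solution gives a light $0$-valid path, so we find a $2\eta$-valid path. On this path, each account has a total at least as large as the value used in the tests. Hence $Z\ge0$. □

Figure 1 summarizes the algorithm.

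> **ALGORITHM** $\mathrm A_{\rm SP}$
>
> 1. List the options of all bins and colors.
> 2. For each guess of Section 3.2 for which (LP) is feasible:
>    - compute a vertex of (LP) and the functions $b_c$;
>    - run the algorithm of Lemma 3.8;
>    - if it finds options with $Z\ge0$, return the packing of Lemma 3.1.
> 3. Report that no 1-packing exists.

Figure 1: The dual approximation algorithm.

**Theorem 3.9** *For every fixed $\varepsilon>0$, the SPCC problem has a deterministic dual $(2+\varepsilon)$-approximation.*

*Proof.* There are polynomially many guesses, and each takes polynomial time. Any packing returned is a $(2+O(\varepsilon))$-packing, by Lemma 3.1. If a 1-packing exists, then the correct guess succeeds, by Lemmas 3.3 and 3.8. It remains to rescale $\varepsilon$. □

**Corollary 3.10** *For every fixed $\varepsilon>0$, non-preemptive class-constrained makespan scheduling on uniformly related machines, with machine-dependent numbers of class slots, has a polynomial time $(2+\varepsilon)$-approximation.*

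*Proof.* A schedule exists exactly when $\sum_jp_j$ is at least the number of classes. The optimum then lies between $\max_es_e/\max_jw_j$ and $s(L)/\min_jw_j$. Apply Theorem 3.9 with bin sizes $Tw_j$, for the powers $T$ of $1+\varepsilon$ that cover this range. Return the best schedule found, and rescale $\varepsilon$. □

## 4 A Matching Lower Bound

In the Grid Tiling problem, each cell $x$ of a $k\times k$ grid has a nonempty set $S_x\subseteq\{1,\dots,q\}^2$. We must choose one element from each set so that vertical neighbors agree in the first coordinate and horizontal neighbors agree in the second. This problem is W[1]-hard with parameter $k$ [3, Chapter 14].

**Theorem 4.1** *Fix $p\ge1$ and $1\le\rho<2$. Unless FPT = W[1], the SPCC problem has no dual $\rho$-approximation, even when $p_j=p$ for all $j$.*

*Proof.* Choose a rational $\alpha\in(0,1)$ with $\rho(1+\alpha)<2$, and an integer $R\ge2p/\alpha$.

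*Construction.* Create a color $(x,v)$ for each cell $x$ and each $v\in S_x$. Let $C$ be the number of these colors. Split the edges between neighboring cells into four matchings.

We use *scales* $1,\dots,\tau$, divided into consecutive *groups*. First, each cell has a group consisting of one scale. Then each matching has two groups, each with one scale per edge, in the same order. Thus $\tau\le5k^2$. Items of scale $t$ have size $R^{-t}$, and bins of scale $t$ have *nominal size* $R^{-t}$. The multiplicity of a group is
$$\mu=(3R^\tau)^\tau\,(1+\text{the number of bins in earlier groups}).$$

The scale of cell $x$ has $\mu$ bins, and each color $(x,v)$ has $\mu$ items there.

Each scale of an edge $xy$ has $(q+1)\mu$ bins. Let $i$ be the coordinate in which $x$ and $y$ must agree. In the first group of the matching, color $(x,v)$ has $v_i\mu$ items of this scale, and color $(y,v)$ has $(q+1-v_i)\mu$. In the second group, the roles of $x$ and $y$ are exchanged. Each color has items in at most one scale of any group.

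Add $C-k^2$ bins of scale $0$, whose nominal size is one plus the total size of all these items. Finally, give each bin of nominal size $W$ the real size $(1+\alpha)W$. For each such bin, add $p-1$ *fillers*, which are items of size $\alpha W/p$, each with a new color.

Only eight groups multiply the number of bins by a factor that depends on $q$. So the instance can be built in time $F(k)q^{O(1)}$, for a computable function $F$.

*From a tiling to a 1-packing.* In each positive scale, the chosen colors have exactly one item per bin. Every other color $(x,v)$ takes a bin of scale $0$. Each filler goes into the bin for which it was created.

*From a $\rho$-packing to a tiling.* Every load is less than twice the nominal size. A filler created for a bin of scale $t$ therefore lies in a bin of scale at most $t$. If there are $n_t$ bins of scale at most $t$, they contain at least $(p-1)n_t$ fillers, and so at most $n_t$ other pieces.

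We can therefore discard the fillers and reassign the other pieces, one per bin, without moving any piece to a smaller bin. Keep $k^2$ colors that do not appear in scale $0$, and discard the rest. Now the following hold:

- an item of scale $t$ lies in a bin of scale between $1$ and $t$;
- a bin contains at most one item of its own scale;
- a bin contains at most $2R^\tau$ items in all.

We claim that, at the first scale of a group where the numbers of items and of bins differ, there are fewer items than bins.

Call a bin *spare* if it belongs to an earlier group, or if it belongs to this group and contains no item of its own scale. Any other bin of this group contains no item of a later scale of the group, since it has only one color. Let $r_t$ be one plus the number of spare bins of scale less than $t$. Then at most $2R^\tau r_t$ items of scale $t$ lie outside the bins of scale $t$.

As long as the numbers of items and bins agree, this gives $r_{t+1}\le3R^\tau r_t$. At the first scale $t$ where they differ, we thus have $2R^\tau r_t<\mu$. An excess of items would be at least $\mu$, which proves the claim.

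Applied to the groups of the cells, the claim shows that each cell keeps at most one color, and hence exactly one. Suppose the kept colors disagree on some edge, and take the first such edge in its matching. In both groups of that matching, all earlier scales have equally many items and bins. In one of the two groups, the scale of this edge has too many items. This contradicts the claim, so the kept colors form a tiling.

A dual $\rho$-approximation would therefore solve Grid Tiling in FPT time. □

We do not expect NP-hardness here. For any fixed $\varepsilon$, allow all integer values in the options, restrict the bins to narrow options, and sweep the levels while recording $O(D)$ partial surpluses exactly. The profiles $P_c$ and $F_j$ are then options. So a $(1+O(\varepsilon))$-packing is found in quasi-polynomial time whenever a 1-packing exists.

## References

[1] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35(3):713–728, 2005.

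[2] L. Chen, K. Jansen, W. Luo, and G. Zhang. An efficient PTAS for parallel machine scheduling with capacity constraints. In *COCOA*, 2016.

[3] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[4] M. Dawande, J. Kalagnanam, and J. Sethuraman. Variable sized bin packing with color constraints. *Electronic Notes in Discrete Mathematics*, 7:154–157, 2001.

[5] L. Epstein, C. Imreh, and A. Levin. Class constrained bin packing revisited. *Theoretical Computer Science*, 411(34–36):3073–3089, 2010.

[6] D. S. Hochbaum and D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM Journal on Computing*, 17(3):539–551, 1988.

[7] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

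[8] K. Jansen, A. Lassota, and M. Maack. Approximation algorithms for scheduling with class constraints. In *SPAA*, 2020. arXiv:1909.11970.

[9] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences*, 66(2):349–370, 2003.

[10] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[11] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

[12] B. Saha and A. Srinivasan. A new approximation technique for resource-allocation problems. In *Innovations in Computer Science*, 2010.

[13] H. Shachnai and T. Tamir. Polynomial time approximation schemes for class-constrained packing problems. *Journal of Scheduling*, 4(6):313–338, 2001.

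[14] E. C. Xavier and F. K. Miyazawa. An APTAS for the variable-sized bin packing problem with color constraints. Technical Report IC-05-15, Instituto de Computação, UNICAMP, 2005.

[15] E. C. Xavier and F. K. Miyazawa. A note on dual approximation algorithms for class constrained bin packing problems. *RAIRO Theoretical Informatics and Applications*, 43(2):239–248, 2009.
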